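\documentclass{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TL}{\mathrm{TLap}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Adding Noise to Bounded Noise in Approximate\\ Differential Privacy Costs a Factor of $e$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Laplacian or Gaussian answer can be made more private by adding independent noise, and the result is as accurate as a fresh answer. We ask whether the same holds for the truncated Laplacian mechanism, whose error is bounded with probability one. It does not. For any fixed list of privacy levels, we determine, as $\delta\to0$, all the worst-case errors achievable by successively adding noise. The largest loss against the truncated Laplacian is a factor of exactly $4/3$ for two levels and exactly $e$ for arbitrarily many, and the optimal constructions lose nothing in noise amplitude or power. If the error bound may fail with probability $\delta^b$, the factor for symmetric log-concave noise is $\inf_{g>0}(e^g-e^{-(b-1)g})/g$. In that class, untruncated Laplacian noise is therefore optimal precisely when $b\le2$. Finally, a curator who keeps the data can serve a whole interval of levels with worst-case error $(\log\frac1\delta+\log\log\frac1\delta+O(1))/\e$, and we show that every mechanism needs the second term.
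\end{abstract}

\section{Introduction}

Differential privacy \citep{DMNS06} limits how much a released statistic can depend on any one individual. Its approximate version, $(\e,\delta)$-differential privacy \citep{DKMMN06}, permits bounded noise, so that an answer can come with an interval certain to contain the truth. \citet{GDGK18} proposed the truncated Laplacian mechanism and proved that its noise amplitude and noise power are optimal in high privacy regimes. At unit sensitivity its error never exceeds $\frac1\e\log(1+\frac{e^\e-1}{2\delta})$, which is also optimal as $\delta\to0$. Bounded noise is used in private partition selection \citep{DVGM22} and for answering many queries \citep{DK22}.

A statistic often has to be released at several privacy levels, for example to analysts who are trusted to different degrees. \citet{KHP16} showed that this is free for Laplacian and Gaussian noise. Each more private answer can be the previous answer plus independent noise, and it then has the law of a fresh answer. Anyone holding an answer can thus produce the more private ones, and a coalition learns no more than its most trusted member. \citet{ARNP25} extended such lossless release to every family of noises ordered by convolution. \citet{Wang26} test for this order with characteristic functions, and show that it fails for the discrete Gaussian and staircase mechanisms.

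These works ask whether a given family of noises is lossless. They do not determine the best possible accuracy when it is not, and to our knowledge bounded noise has not been considered. The general method available is $\e$-doubling \citep{Ligett17}. Rounding each level down to a power of two, and adding a new truncated Laplacian at each power, loses a factor of $4$ in worst-case error.

\subsection{Our Contributions}

We call a sequence of answers obtained by successively adding independent noise a \emph{cascade}. Our results are for a single real-valued query, as $\delta\to0$.

First, we construct \emph{layered truncated Laplacian} cascades. The noise is a sum of truncated Laplacians, each of which may be cut off far too early to be private alone. We show that their $\delta$ parameters effectively multiply. The amplitude and power at every level can be kept at those of a fresh truncated Laplacian.

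Second, we prove a matching lower bound. From any cascade with bounded error we extract a layered cascade that is asymptotically as accurate at every level.

Third, we evaluate the resulting tradeoff. The optimal loss in worst-case error is $1/(1-\rho+\rho^2)$ for two levels with ratio $\rho$, and its supremum over all lists of levels is $e$. A truncated Laplacian answer is itself a poor starting point: adding noise to lower its $\e$ by even one percent doubles the worst-case error. For symmetric log-concave noise we also find the exact loss when the error bound may fail with probability $\delta^b$. It has a phase transition at $b=2$.

We then compare cascades with arbitrary joint releases, in which the curator may use the data for every answer. There the factor $e$ disappears, and we determine the remaining additive loss up to a constant.

The constants $4$ and $e$ are also the optimal deterministic and randomized ratios for online bidding \citep{CKNY08}. The optimization to which we reduce the worst-case problem is a fractional form of online bidding, so its value $e$ is familiar. What is new is the reduction, in both directions.

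\subsection{Organization}

Section~\ref{sec:form} defines cascades. Sections~\ref{sec:upper} and~\ref{sec:lower} give the construction and the lower bound, and Section~\ref{sec:tight} computes the constants. Section~\ref{sec:joint} treats joint release, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:form}

We scale the query to have sensitivity $1$. As in \citet{GDGK18}, its value $t$ may be any real number, and any two values within distance $1$ may come from neighboring datasets. A noise-adding mechanism releases $t+X$, where the law of $X$ does not depend on $t$. It is $(\e,\delta)$-differentially private exactly when
\begin{equation}\label{eq:dp}
\Pr[X\in S]\le e^\e\Pr[X\in S+d]+\delta\qquad\text{for all measurable $S$ and all $|d|\le1$}.
\end{equation}
We then call $X$ \emph{$(\e,\delta)$-private}. Changing the output laws of a mechanism by at most $\tau$ in total variation increases $\delta$ by at most $(1+e^\e)\tau$.

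Fix levels $\e_1>\dots>\e_k>0$, and write
\[
L:=\log(1/\delta),\qquad r_j:=1/\e_j,\qquad r_0:=0 .
\]

\begin{definition}[Cascade]
A cascade is a sequence $X_j=W_1+\dots+W_j$, $1\le j\le k$, in which the $W_i$ are independent and each $X_j$ is $(\e_j,\delta)$-private.
\end{definition}

Allowing other kinds of post-processing between noise-adding mechanisms gives nothing more. This is a classical fact about location experiments \citep{Boll55}, and we recall the proof.

\begin{lemma}
If a randomized map $\Phi$ sends $t+X$ to the law of $t+X'$ for every $t\in\R$, then $X'$ has the law of $X+W$ for some $W$ independent of $X$.
\end{lemma}

\begin{proof}
Let $U$ be uniform on $[-N,N]$ and independent of $X$. Put $Y=U+X$ and $W^{(N)}=\Phi(Y)-Y$. Then $X+W^{(N)}$ has the law of $X'$, so the pairs $(X,W^{(N)})$ are tight. The total variation distance between $(X,Y)$ and $(X,U)$ is at most $\E\min\{1,|X|/2N\}$, which tends to $0$. Hence $(X,W^{(N)})$ is within $o(1)$ of the independent pair $(X,\Phi(U)-U)$. Any weak limit point as $N\to\infty$ is the required pair $(X,W)$.
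\end{proof}

\begin{definition}[Noise Radius]
For $b\in[1,\infty]$, with $\delta^\infty:=0$, let
\[
R_b(X):=\inf\{A\ge0:\Pr[|X|>A]\le\delta^b\}.
\]
In particular, $R_\infty(X)$ is the worst-case error.
\end{definition}

Let $\TL(\lambda,a)$ be the Laplacian distribution of scale $\lambda$, conditioned on $[-\lambda a,\lambda a]$. The mechanism of \citet{GDGK18} has $\lambda=1/\e$ and $a=L+O(1)$. As $\delta\to0$, its amplitude $\E|X|$ tends to $1/\e$ and its power $\E X^2$ tends to $2/\e^2$.

Its radius is optimal. Indeed, by reflection we may assume that a private noise $X$ has a median $m\ge0$, and iterating \eqref{eq:dp} gives $\Pr[X\ge m+n]\ge\frac12e^{-\e n}-\frac{\delta}{e^\e-1}$ for integers $n\ge0$. So for every $b\ge1$, the least radius at a single level is $L/\e+O(1)$. We therefore measure a cascade by its \emph{loss}
\[
\max_j\ \e_jR_b(X_j)/L .
\]

The Laplacian cascade of \citet{KHP16} rests on the following fact, which is immediate from characteristic functions. Start with a Laplacian of scale $\mu$ and, with probability $1-\mu^2/\mu'^2$, add an independent Laplacian of scale $\mu'>\mu$. The result is a Laplacian of scale $\mu'$. This cascade has loss exactly $b$. For truncated Laplacians there is no such identity, whatever the parameters.

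\begin{theorem}
If $X$ and $X+W$ are both truncated Laplacian and $W$ is independent of $X$, then they have the same parameters.
\end{theorem}

\begin{proof}
Let $X$ have density proportional to $e^{-\e|x|}$ on $[-A,A]$, and let $\e',A'$ be the parameters of $X+W$. The characteristic function of $X$ vanishes at a real $\omega$ exactly when $\omega\sin A\omega=\e(\cos A\omega-e^{\e A})$. For large $n$ there is a zero within $\pi/2A$ of $n\pi/A$, by a change of sign, and every such zero equals
\[
\frac{n\pi}{A}+\frac{\e\,(1-(-1)^ne^{\e A})}{n\pi}+o(1/n).
\]
These are also zeros for $X+W$. Hence $\sin(n\pi A'/A)\to0$, so $p=A'/A$ is an integer. Comparing the two expansions gives
\[
p\e\,(1-(-1)^ne^{\e A})=\e'(1-(-1)^{pn}e^{\e'A'})
\]
for both parities of $n$. Thus $p$ is odd, $\e'=p\e$, and $\e A=\e'A'=p^2\e A$. So $p=1$.
\end{proof}

\section{Upper Bound: Layered Truncated Laplacian Mechanism}\label{sec:upper}

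We begin with the idea. A layer $\TL(\lambda,\ell L)$ with $\lambda>1/\e$ has radius $\lambda\ell L$, and it violates $\e$-privacy with probability about $\delta^\ell$. A sum of such layers violates $\e$-privacy only when all of them are near their edges. Level $j$ therefore needs layers of scale at least $r_j$ whose weights $\ell$ add up to $1$. Wide layers can be reused at later levels, but they enlarge the error now. Narrow layers stop contributing to privacy at later levels, but they cannot be removed. A schedule records how these effects are balanced.

\begin{definition}[Schedule]
A schedule is a sequence $0=v_1\le v_2\le\dots\le v_k$. Its scale function is the nondecreasing step function $r(w):=\sum_{i=1}^k(r_i-r_{i-1})\mathbf 1[w\ge v_i]$ on $\R$. Its cost at level $j$ is
\begin{equation}\label{eq:cost}
\alpha_j(b):=\int_{v_j+1-b}^{v_j+1}r(w)\,dw=\sum_{i=1}^k(r_i-r_{i-1})\min\{b,(v_j+1-v_i)_+\}.
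\end{equation}
\end{definition}

Level $j$ will receive the layers indexed by $[0,v_j+1)$. Those indexed by $[v_j,v_j+1)$ have scale at least $r_j$ and provide its privacy.

\begin{definition}[Layered Truncated Laplacian Mechanism]
Fix a schedule and $\eta\in(0,1)$, and put $L'=(1+\eta)L$ and $\mu_j=(1+\eta)r_j$. The points $v_j$ and $v_j+1$ cut $[0,v_k+1)$ into half-open intervals $I_1,\dots,I_n$, on each of which $r$ is constant. Let $\lambda_i$ be $1+2\eta$ times the value of $r$ on $I_i$. The noise at level $j$ is $X_j=B_j+Z_j$, where
\[
B_j=\sum_{i\le j}\xi_iS_i,\qquad Z_j=\sum_{i:\,I_i\subset[0,v_j+1)}\zeta_iT_i,\qquad
S_i\sim\TL(\mu_i,\sqrt L),\quad T_i\sim\TL(\lambda_i,|I_i|L'),
\]
and all variables $S_i,T_i,\xi_i,\zeta_i$ are independent. In the \emph{full} version, all $\xi_i$ and $\zeta_i$ equal $1$. In the \emph{lazy} version, $\xi_i$ is Bernoulli with mean $1-\mu_{i-1}^2/\mu_i^2$ (so $\xi_1=1$), and $\zeta_i$ is Bernoulli with mean $\eta$.
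\end{definition}

\begin{theorem}[Upper Bound on the Radii]\label{thm:upper}
For every schedule there are cascades, defined for all small $\delta$, whose increments are bounded and symmetric and which satisfy
\[
R_b(X_j)\le(\alpha_j(b)+o(1))L\qquad\text{for all $j$ and all $b\in[1,\infty]$}.
\]
They can be chosen to have either one of the following further properties:
\begin{enumerate}
\item[(i)] every $X_j$ is log-concave;
\item[(ii)] $\E|X_j|\le1/\e_j+o(1)$ and $\E X_j^2\le2/\e_j^2+o(1)$ for every $j$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\eta$ and $j$, and take either version of the mechanism. Its increments are independent, bounded and symmetric. The positive constants $c,C$ below depend only on the levels, the schedule and $\eta$, and $L$ is large.

\emph{1. The tail of $Z_j$.} For $u\in[0,v_j+1]$, define
\[
x(u)=(1+2\eta)L'\int_{v_j+1-u}^{v_j+1}r(w)\,dw,\qquad s(u)=\frac1{(1+2\eta)\,r(v_j+1-u)}\le\e_1 .
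\]
We claim that
\begin{align}
\E e^{s(u)(Z_j-x(u))}&\le CL^ne^{-uL'},\label{eq:tailup}\\
\Pr[\,|Z_j-x(u)|\le n\,]&\ge c\,e^{-uL'}.\label{eq:taillow}
\end{align}
If $T\sim\TL(\lambda,a)$ and $s\ge0$, then
\[
\E e^{sT}=\frac{\int_{-a}^ae^{s\lambda y-|y|}dy}{2(1-e^{-a})}\le(1+a)e^{a(s\lambda-1)_+}.
\]
The right side is at least $1$, so the bound survives multiplying $T$ by a Bernoulli variable. Since $r$ is nondecreasing, the exponents of the layers of $Z_j$ at $s=s(u)$ add up to
\[
L'\int_0^{v_j+1}\Big(\frac{r(w)}{r(v_j+1-u)}-1\Big)_+dw=s(u)x(u)-uL'.
\]
This proves \eqref{eq:tailup}. Next let $u_i=|I_i\cap[v_j+1-u,v_j+1)|$, so that $\sum u_i=u$ and $\sum\lambda_iu_iL'=x(u)$. The point $\lambda_iu_iL'$ lies in the support of $T_i$, and $\zeta_iT_i$ falls within distance $1$ of it with probability at least $ce^{-u_iL'}$. Independence gives \eqref{eq:taillow}.

\emph{2. Removing the truncation of $B_j$.} Replace each $S_i$ by an untruncated Laplacian $S_i^*$ of scale $\mu_i$, and let $g$ be the density of $\sum_{i\le j}\xi_iS_i^*$. In the lazy version, $g$ is Laplacian of scale $\mu_j$. In the full version, it has that Laplacian as a convolution factor. In both, $g$ does not depend on $L$, and $\log g$ is $(1/\mu_j)$-Lipschitz.

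Let $G$ be the event that $|S_i^*|\le\mu_i\sqrt L$ for all $i\le j$. Then $\Pr[G]\to1$ and $g=\Pr[G]\,g_B+h$, where $g_B$ is the density of $B_j$ and $h\ge0$ is the contribution of the complement of $G$. We claim that
\begin{equation}\label{eq:h}
h(y)\le Ce^{-c\sqrt L}e^{-sy}\qquad\text{for all $y$ and all }0\le s\le\frac1{(1+2\eta)r_j}.
\end{equation}
Bound $h$ by the sum over $i$ of the contributions of the events $|S_i^*|>\mu_i\sqrt L$. Each contribution is a convolution of $j$ factors, the first of which has a density because $\xi_1=1$. Weight every factor by $e^{sy}$, and bound the convolution by the supremum of the first factor times the total masses of the others. As $s\mu_l\le\frac{1+\eta}{1+2\eta}<1$ for $l\le j$, each of these $j$ quantities is at most $C$, and the $i$th is at most $Ce^{-c\sqrt L}$. This proves \eqref{eq:h}.

\emph{3. Privacy.} Let $f$ be the density of $X_j$, and let $f^*(x)=\E g(x-Z_j)$. Then $\log f^*$ is $(1/\mu_j)$-Lipschitz. Every $x\in[0,x(1)]$ equals $x(u)$ for some $u\in[0,1]$. For such $u$ we have $r(v_j+1-u)\ge r_j$, so \eqref{eq:h} applies with $s=s(u)$. By \eqref{eq:tailup} and \eqref{eq:taillow},
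\[
0\le f^*(x)-\Pr[G]f(x)=\E h(x-Z_j)\le CL^ne^{-c\sqrt L}e^{-uL'},\qquad f^*(x)\ge ce^{-uL'}.
\]
By symmetry, $f=(1+o(1))f^*$ uniformly on $[-x(1),x(1)]$. Since $1/\mu_j<\e_j$, it follows that
\[
f(x)\le e^{\e_j}f(x+d)\qquad\text{whenever }|x|\le x(1)-1\text{ and }|d|\le1 .
\]
Also $|B_j|\le C\sqrt L$, so \eqref{eq:tailup} with $u=1$ gives
\[
\Pr[\,|X_j|>x(1)-1\,]\le CL^ne^{C\sqrt L-L'}\le\delta .
\]
Hence $X_j$ is $(\e_j,\delta)$-private.

\emph{4. Accuracy.} Take $u=\min\{b,v_j+1\}$, so that $x(u)=(1+2\eta)L'\alpha_j(b)$. If $u=v_j+1$, then $|Z_j|\le x(u)$ always. Otherwise $\Pr[|Z_j|>x(u)]\le CL^ne^{-bL'}\le\delta^b$. Thus, uniformly in $b$,
\[
R_b(X_j)\le(1+\eta)(1+2\eta)\alpha_j(b)L+C\sqrt L .
\]
The full version is log-concave, as a convolution of log-concave densities. In the lazy version,
\[
\E|X_j|\le\frac{\mu_j}{\Pr[G]}+\eta\sum_i\lambda_i,\qquad \E X_j^2\le\frac{2\mu_j^2}{\Pr[G]}+2\eta\sum_i\lambda_i^2 .
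\]
The theorem follows on letting $\eta\to0$ sufficiently slowly as $\delta\to0$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

To recover a schedule from an arbitrary cascade, we need a quantity that measures the total weight of the layers of scale greater than $1/\theta$. For a bounded noise $X$ and $\theta\ge0$, define
\[
\Lambda(\theta)=\tfrac12\log\big(\E e^{\theta X}\,\E e^{-\theta X}\big),\qquad K(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta).
\]
The function $K$ is additive over independent sums. It is nonnegative and nondecreasing, because $K(0)=0$ and $K'=\theta\Lambda''\ge0$. As in Herbst's argument \citep{Ledoux01}, we use the identity $(\Lambda(\theta)/\theta)'=K(\theta)/\theta^2$. Since $\Lambda(\theta)/\theta\to0$ as $\theta\to0$, it gives $\int_{1/s}^\infty K(1/y)\,dy=\Lambda(s)/s$. Consequently, for all $s,m>0$,
\begin{equation}\label{eq:herbst}
\int_0^\infty K(1/y)\,dy\le R_\infty(X),\qquad
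\int_0^\infty\min\{K(1/y),m\}\,dy\le\frac{\Lambda(s)+m}{s}.
\end{equation}

Privacy forces $K$ to be large just above $\e$.

\begin{lemma}\label{lem:K}
For every $\theta>\e$ there is a constant $C(\e,\theta)$ such that every bounded $(\e,\delta)$-private noise has $K(\theta)\ge\log(1/\delta)-C(\e,\theta)$.
\end{lemma}

\begin{proof}
Put $s=(\e+\theta)/2$. Let $P$ and $P'$ be the laws of $X$ and $X-1$. The measure $\nu=(P-e^\e P')_+$ satisfies $\nu\le P$, and its mass is at most $\delta$ by \eqref{eq:dp}. By H\"older's inequality,
\[
(1-e^{\e-s})\,\E e^{sX}\le\int e^{sx}\,\nu(dx)\le\delta^{1-s/\theta}\big(\E e^{\theta X}\big)^{s/\theta}.
\]
The same holds for $-X$. Taking logarithms, averaging and dividing by $s$, we get
\[
\Big(\frac1s-\frac1\theta\Big)\log\frac1\delta+\frac{\log(1-e^{\e-s})}{s}
\le\frac{\Lambda(\theta)}\theta-\frac{\Lambda(s)}s
=\int_s^\theta\frac{K(y)}{y^2}\,dy\le\Big(\frac1s-\frac1\theta\Big)K(\theta).\qedhere
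\]
\end{proof}

\begin{theorem}[Lower Bound on the Radii]\label{thm:lower}
Fix the levels, $b\in[1,\infty]$ and $\gamma>0$. The following holds for all sufficiently small $\delta$. Let $X_1,\dots,X_k$ be a cascade, and assume that
\begin{enumerate}
\item[(a)] $b>k$, which includes the worst-case error $b=\infty$; or
\item[(b)] every $X_j$ is symmetric and log-concave.
\end{enumerate}
Then there is a schedule with $R_b(X_j)\ge(1-\gamma)\,\alpha_j(b)L$ for all $j$.
\end{theorem}

\begin{proof}
Fix a small $\eta>0$, and put $\theta_j=(1+\eta)\e_j$.

\emph{1. Extracting a schedule.} Suppose that $\tilde X_1,\dots,\tilde X_k$ are partial sums of independent bounded variables, and that each $\tilde X_j$ is within $2k\delta$ of $X_j$ in total variation. Steps 2 and 3 will supply such variables. Each $\tilde X_j$ is $(\e_j,O(\delta))$-private. Let $\Lambda_j,K_j$ be its functions, and put $\kappa_j=(1+\eta)K_j/L$. By Lemma~\ref{lem:K}, $\kappa_j(\theta_j)\ge1$ for small $\delta$. Define
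\[
v_1=0,\qquad v_{l+1}-v_l=\kappa_l(\theta_l)-\kappa_l(\theta_{l+1})\ge0 .
\]
By additivity, $\kappa_j-\kappa_l$ is nondecreasing when $j\ge l$. Hence $\kappa_j(\theta_l)-\kappa_j(\theta_{l+1})$ is at least $v_{l+1}-v_l$ when $l\le j$, and at most $v_{l+1}-v_l$ when $l\ge j$. If $i\le j$, sum the first inequality over $i\le l<j$. If $i>j$, sum the second over $j\le l<i$. In both cases,
\[
\kappa_j(\theta_i)\ge\kappa_j(\theta_j)+v_j-v_i\ge v_j+1-v_i .
\]
When $r_{i-1}<(1+\eta)y\le r_i$, we have $K_j(1/y)\ge K_j(\theta_i)$. Therefore \eqref{eq:cost} gives
\begin{equation}\label{eq:key}
\int_0^\infty\min\{K_j(1/y),bL\}\,dy\ge\frac{\alpha_j(b)L}{(1+\eta)^2}.
\end{equation}
It remains to bound the left side in terms of $R_b(X_j)$.

\emph{2. Case (a).} Choose quantiles $q_i^-\le q_i^+$ of the increments with
\[
\Pr[W_i>q_i^+]\le\delta\le\Pr[W_i\ge q_i^+],\qquad \Pr[W_i<q_i^-]\le\delta\le\Pr[W_i\le q_i^-].
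\]
Clamp each $W_i$ to $[q_i^-,q_i^+]$, and let $\tilde X_j$ be the new partial sums. They differ from the old ones with probability at most $2k\delta$. By independence, $\Pr[X_j\ge\sum_{i\le j}q_i^+]\ge\delta^k>\delta^b$, so $\sum_{i\le j}q_i^+\le R_b(X_j)$. Likewise $\sum_{i\le j}q_i^-\ge-R_b(X_j)$. Thus $R_\infty(\tilde X_j)\le R_b(X_j)$, and by \eqref{eq:herbst} the left side of \eqref{eq:key} is at most $R_b(X_j)$.

\emph{3. Case (b).} We may assume $b<\infty$. Condition each $W_i$ on a bounded interval, chosen so that all $k$ conditions hold together with probability at least $1-\delta\ge\frac12$. Let $\tilde X_j$ be the new partial sums. By the symmetry of $X_j$, we have $\Lambda_j(s)\le\log\E e^{sX_j}+\log2$.

Put $A=R_b(X_j)$ and $F(x)=\Pr[X_j>x]$. A private noise is not a point mass, so $F$ is continuous and log-concave, with $F(0)=\frac12$ and $F(A)=\frac12\delta^b$. A supporting line of $\log F$ at $A$ gives a number $\sigma$ with
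\[
F(x)\le\tfrac12e^{-bL-\sigma(x-A)}\qquad\text{for all }x.
\]
Taking $x=0$ shows that $\sigma\ge bL/A$. The same bound shows that $X_j$ is stochastically dominated by $A-bL/\sigma$ plus an exponential variable of rate $\sigma$. With $s=(1-\eta)\sigma$, we obtain $\Lambda_j(s)\le sA-(1-\eta)bL+\log(2/\eta)$. By \eqref{eq:herbst}, the left side of \eqref{eq:key} is at most
\[
\frac{\Lambda_j(s)+bL}{s}\le A+\frac{\eta bL+\log(2/\eta)}{s}\le A\cdot\frac{1+L^{-1}\log(2/\eta)}{1-\eta}.
\]

In both cases the theorem follows by taking first $\eta$ and then $\delta$ small.
\end{proof}

\section{Tightness of the Lower and Upper Bounds}\label{sec:tight}

Theorems~\ref{thm:upper} and~\ref{thm:lower} describe the same vectors of radii. In particular, as $\delta\to0$, the least loss of a cascade converges to
\[
\Gamma_b(\e_1,\dots,\e_k):=\inf_{\text{schedules}}\ \max_j\ \e_j\alpha_j(b).
\]
This holds among all cascades when $b>k$, and among symmetric log-concave cascades for every $b\ge1$. We now evaluate $\Gamma_b$.

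\begin{theorem}[Two Levels]
Let $k=2$, $\rho=\e_2/\e_1$ and $b\in(2,\infty]$. The least loss among all cascades converges to
\[
\frac1{1-\rho+\rho^2},
\]
whose maximum is $4/3$, attained at $\rho=1/2$. Moreover, if $R_b(X_1)\le(1+o(1))L/\e_1$, as for the truncated Laplacian mechanism, then
\[
R_b(X_2)\ge(1-o(1))\Big(\frac1{\e_1}+\frac1{\e_2}\Big)L .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:cost},
\[
\e_1\alpha_1(b)=1+(1/\rho-1)(1-v_2)_+,\qquad \e_2\alpha_2(b)=1+\rho\min\{v_2,b-1\}.
\]
The first is nonincreasing in $v_2$ and the second is nondecreasing. They meet at $v_2=(1-\rho)/(1-\rho+\rho^2)$, with the stated value. Under the extra hypothesis, the schedule of Theorem~\ref{thm:lower} must have $v_2\ge1-o(1)$, which gives the last claim.
\end{proof}

So the best way to strengthen a truncated Laplacian answer by adding noise is, to first order, to add a complete new truncated Laplacian. The noise already present saves nothing.

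\begin{theorem}[Many Levels]\label{thm:many}
For every $b\in[1,\infty]$,
\[
\sup_{k,\ \e_1>\dots>\e_k}\Gamma_b(\e_1,\dots,\e_k)=C^*(b):=\inf_{g>0}\int_{1-b}^1e^{gw}\,dw .
\]
We have $C^*(b)=b$ for $b\le2$, $C^*(b)<b$ for $b>2$, and $C^*(\infty)=e$.
\end{theorem}

\begin{proof}
\emph{1. The function $C^*$.} For $b<\infty$ the integral is convex in $g$. At $g=0$ its value is $b$ and its derivative is $b(2-b)/2$. This gives the first two claims about $C^*$. Also $C^*(\infty)=\min_g e^g/g=e$. The integrals are continuous $[0,\infty]$-valued functions of $g$ on the compact set $[0,\infty]$, and they increase with $b$. Their minima therefore converge, so $C^*(b)\to e$ as $b\to\infty$.

\emph{2. Upper bound.} Given $g>0$, take $v_j=g^{-1}\log(r_j/r_1)$. Then $r(w)\le r_1e^{gw}$ for all $w$, so $\alpha_j(b)\le r_j\int_{1-b}^1e^{gw}dw$.

\emph{3. Lower bound.} Since $\Gamma_\infty\ge\Gamma_b$, it suffices to treat $b<\infty$. Let $D$ exceed the supremum, fix $\eta>0$, and put $D'=(1+\eta)D$. For each $k$, take the levels with $r_j=(1+\eta)^{j-1}$ and a schedule with $\alpha_j(b)\le Dr_j$ for all $j$. If $v\in[v_j,v_{j+1})$, then $r(v)=r_j$. As $r$ is nondecreasing,
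\begin{equation}\label{eq:super}
\int_{1-b}^1r(v+w)\,dw\le\alpha_{j+1}(b)\le D'\,r(v).
\end{equation}
So the outer inequality holds for all $v\in[0,v_k)$. It implies $r(v+\frac12)\le2D'r(v)$ there, and we also have $r(0)\le\alpha_1(b)\le D$. Hence
\[
(1+\eta)^{k-1}=r(v_k)\le D(2D')^{\lceil2v_k\rceil},
\]
and $v_k\to\infty$ as $k\to\infty$.

Given $n$, choose $k$ with $v_k>nb$, and apply \eqref{eq:super} $n$ times starting from $v=n(b-1)$. All the points at which it is applied lie in $[0,nb]$. We get
\[
(D')^n\ge\int_{[1-b,1]^n}\frac{r(v+w_1+\dots+w_n)}{r(v)}\,dw\ge\operatorname{vol}\Big\{w\in[1-b,1]^n:\sum_iw_i\ge0\Big\}.
\]
The Cram\'er--Chernoff theorem \citep{Chernoff52} states that $\Pr[\sum_{i\le n}w_i\ge0]^{1/n}\to\inf_{g\ge0}\E e^{gw_1}$ for bounded i.i.d.\ variables $w_i$. For the uniform law on $[1-b,1]$, it shows that the $n$th root of the volume tends to $C^*(b)$. So $(1+\eta)D\ge C^*(b)$, and we let $\eta\to0$.
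\end{proof}

For example, $C^*(3)\approx2.52$ and $C^*(4)\approx2.66$. Recall that the untruncated Laplacian cascade has loss $b$. In the worst case over lists of levels, a symmetric log-concave cascade therefore improves on it exactly when $b>2$. For the worst-case error, the schedule $v_j=\log(\e_1/\e_j)$ has loss at most $e+o(1)$ for every list. By Theorem~\ref{thm:upper}(ii), it can at the same time match the amplitude and power of the truncated Laplacian at every level.

\section{Comparison with the Optimal Joint Release}\label{sec:joint}

In a cascade, each noisy number suffices to produce all the more private ones. If we only want protection against coalitions, we can ask for less.

\begin{definition}[Joint Release]
A joint release is any randomized map $t\mapsto(Y_1,\dots,Y_k)$, not necessarily noise-adding, such that $(Y_j,\dots,Y_k)$ is $(\e_j,\delta)$-differentially private for every $j$. Let $M^*$ be the infimum of those $M$ for which some joint release satisfies $|Y_j-t|\le M/\e_j$ almost surely, for all $j$ and $t$.
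\end{definition}

This is the privacy requirement of gradual release \citep{KHP16}. In this section, the levels and their number may depend on $\delta$.

\begin{theorem}[Optimal Joint Release]\label{thm:joint}
Fix $0<\e_-<\e_+$. Let all levels lie in $[\e_-,\e_+]$, and let $N$ be the number of distinct integers among $\lfloor L/\e_1\rfloor,\dots,\lfloor L/\e_k\rfloor$. For all sufficiently small $\delta$,
\[
M^*=L+\log N+O(1).
\]
The implied constant and the threshold on $\delta$ depend only on $\e_-$ and $\e_+$.
\end{theorem}

For levels that fill the interval with spacing at most $1/L$, we have $N=\Theta(L)$, and so
\[
M^*=\log\frac1\delta+\log\log\frac1\delta+O(1).
\]
The upper bound is the standard truncation argument with a union bound over the levels. The content of the theorem is that no correlation between the answers can avoid this union bound.

\begin{proof}
Constants $C$ depend only on $\e_-$ and $\e_+$.

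\emph{1. Upper bound.} Round each level down to $\e_j'=L/(\lfloor L/\e_j\rfloor+1)$, and run the Laplacian cascade on the $N$ rounded levels. Clamp the total noise at level $j$ to $[-M/\e_j',M/\e_j']$, where $M=L+\log N+\log(1+e^{\e_+})$. The probability that any value changes is at most $Ne^{-M}=\delta/(1+e^{\e_+})$, so this is a joint release. Since $N=O(L)$, we have $M/\e_j'\le M/\e_j+M/L\le(M+C)/\e_j$.

\emph{2. Reduction of the lower bound.} Take a joint release with errors at most $M/\e_j$, and put $n_j=\lfloor M/\e_j\rfloor$. We will prove that
\begin{equation}\label{eq:claim}
n_1<\dots<n_k\quad\Longrightarrow\quad k\le C\delta e^M .
\end{equation}
Any sublist of a joint release is a joint release. Applied to a single level, \eqref{eq:claim} gives $M\ge L-C\ge L/2$. Levels with the same $n_j$ then account for at most three values of $\lfloor L/\e_j\rfloor$. Keeping one level for each value of $n_j$ gives $N/3\le C\delta e^M$, as required.

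To prove \eqref{eq:claim}, restrict to integer $t$, and write $\Pr_t$ for the law of the output. The answers $Y_j,\dots,Y_k$ confine $t$ to $[V_j,U_j]$, where
\[
U_j=\min_{i\ge j}\lfloor Y_i+M/\e_i\rfloor,\qquad V_j=\max_{i\ge j}\lceil Y_i-M/\e_i\rceil .
\]
Since $U_j-V_j\le2M/\e_j$, at least one of $U_j-t$ and $t-V_j$ is at most $n_j$. We bound the number of levels at which this can happen.

\emph{3. A fixed endpoint.} We have $U_1\le\dots\le U_k<U_{k+1}:=\infty$. Fix an integer $z$, and define
\[
E_m^z=\{U_m=z<U_{m+1}\},\qquad p_m(u)=\Pr\nolimits_{z-u}[E_m^z].
\]
The events $E_1^z,\dots,E_k^z$ are disjoint, $E_m^z$ is determined by $(Y_m,\dots,Y_k)$, and $p_m(-1)=0$. For integers $u\ge0$, put
\[
\gamma_u=(u+1)^{-2},\qquad d_m(u)=\big(p_m(u)-e^{\e_m+\gamma_u}p_m(u-1)\big)_+ .
\]
For a given $u$, split $[\e_-,\e_+]$ into at most $C(u+1)^2$ intervals of length at most $\gamma_u$. For one of them, let $H$ be the set of $m$ with $\e_m$ in that interval and $d_m(u)>0$. If $H$ is nonempty, let $l=\min H$. The event $\bigcup_{m\in H}E_m^z$ is determined by $(Y_l,\dots,Y_k)$, so
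\[
\sum_{m\in H}p_m(u)\le e^{\e_l}\sum_{m\in H}p_m(u-1)+\delta .
\]
As $\e_l\le\e_m+\gamma_u$ for $m\in H$, this gives $\sum_{m\in H}d_m(u)\le\delta$. Hence $\sum_md_m(u)\le C(u+1)^2\delta$. The numbers $D_m=\sum_{u\ge0}e^{-\e_-u}d_m(u)$ therefore satisfy $\sum_mD_m\le C\delta$.

Now unroll the recursion $p_m(u)\le e^{\e_m+\gamma_u}p_m(u-1)+d_m(u)$. Since $\sum_u\gamma_u<2$, we get $p_m(u)\le e^2e^{\e_mu}D_m$. Using $\e_mn_m\le M$, we conclude that
\begin{equation}\label{eq:endpoint}
\sum_m\sum_{u=0}^{n_m}(n_m-u+1)\Pr\nolimits_{z-u}[E_m^z]\le e^{2+M}\sum_mD_m\sum_{i\ge0}(i+1)e^{-\e_-i}\le C\delta e^M .
\end{equation}

\emph{4. Counting levels.} Suppose that $u:=U_j-t\le n_j$, and let $m\ge j$ be the largest index with $U_m=U_j$. Then $E_m^{t+u}$ occurs, and $0\le u\le n_j\le n_m$. Because the $n_j$ are distinct, at most $n_m-u+1$ indices $j$ lead to a given pair $(m,u)$. Thus
\[
\sum_j\Pr\nolimits_t[U_j-t\le n_j]\le\sum_m\sum_{u=0}^{n_m}(n_m-u+1)\Pr\nolimits_t[E_m^{t+u}].
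\]
Sum this over $t=1,\dots,Q$, where $Q=n_k+1$. Fewer than $2Q$ values of $z=t+u$ occur, so by \eqref{eq:endpoint} the total is at most $2QC\delta e^M$. By reflection, the same bound holds for the events $t-V_j\le n_j$. By Step 2 the two totals add up to at least $kQ$, which proves \eqref{eq:claim}.
\end{proof}

\section{Conclusion and Discussion}\label{sec:concl}

With Laplacian noise, a single release, a joint release and a cascade can all be equally accurate. With bounded noise the three differ. The optimal worst-case error is $(L+O(1))/\e$ for one level and $(L+\log L+O(1))/\e$ for a joint release over an interval of levels. For a cascade it reaches $e\cdot L/\e$, to first order, as the list of levels becomes long and dense. Truncated Laplacians remain the right building blocks for cascades, provided that each carries only part of the exponent $\log(1/\delta)$.

Two questions remain. When $b\le k$, our lower bound assumes symmetric log-concave noise, and we do not know whether other noise can beat $C^*(b)$ for finite $b$. Also, our asymptotic results let $\delta\to0$ with $\e$ bounded away from zero. In the regime $\e=\delta\to0$ of \citet{GDGK18}, truncation reduces the amplitude and power by constant factors, and it would be interesting to know how much of that gain a cascade can keep.

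\end{document}
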